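\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Qm}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pz}{\Box}
\newcommand{\po}{\Diamond}
\newcommand{\opp}[1]{\overline{#1}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Strong Determinacy Beyond Almost-Sure Objectives in Countable Turn-Based Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a turn-based stochastic game with countably many states, two strategies induce a probability measure on plays. An objective names a winner for each such measure, and it is strongly determined if one player has a strategy that wins against all opposing strategies. Kiefer, Mayr, Shirmohammadi and Wojtczak proved that almost-sure Borel objectives are strongly determined.

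We extend their theorem to \emph{ranked} objectives. Such an objective has a finite list of Borel events, each owned by a player, and the owner of the first event of positive probability wins. If all these events are null, a designated player wins iff each of countably many nonnegative Borel payoffs has infinite expectation.

For objectives that depend only on the distribution of an outcome from a countable set, we prove the converse. A Borel set of distributions is strongly determined in all countable turn-based games, under all Borel assignments of outcomes to plays, if and only if it is ranked. With finitely many outcomes the set need not be assumed Borel. This yields an exact combinatorial test for the Boolean combinations of almost-sure and positive-probability constraints that are determined in all these games.
\end{abstract}

\begin{IEEEkeywords}
stochastic games, strong determinacy, multiple objectives, infinite state space
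\end{IEEEkeywords}

\section{Introduction}

\head{Stochastic games.}
Two players, $\pz$ and $\po$, move a token through a countable graph. Each state belongs to one of them or to chance, and all moves are observed. Specifications for such games are properties of the resulting probability measure. One may require that an event hold almost surely, that another have positive probability, that a waiting time have finite mean, or some combination of these. A specification is \emph{strongly determined} if either $\pz$ can enforce it or $\po$ can enforce its negation. We ask which specifications have this property in every game.

\head{Weak determinacy.}
Games with a bounded Borel payoff have a value, by Martin~\cite{Martin98} and Maitra and Sudderth~\cite{MS98}. Br\'azdil, Ku\v{c}era and Novotn\'y~\cite{BKN12} proved the same for unbounded total rewards in infinite turn-based games. Recently Ashkenazi-Golan, Flesch, Predtetchinski, Solan and Solan~\cite[Theorem~4.3]{AFPSS26} proved it for all Borel payoffs with values in $[0,\infty]$ in Blackwell games, where the players choose simultaneously from finite action sets. They also discuss extensions to games with states.

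\head{Strong determinacy for one event.}
Gimbert and Horn~\cite{GH10} proved strong determinacy for almost-sure tail objectives in finite games. Kiefer, Mayr, Shirmohammadi and Wojtczak~\cite[Theorem~2]{KMSW17} extended this to all Borel events and all countable turn-based games, and their theorem is our starting point. Its analogue for Blackwell games is~\cite[Theorem~5.4]{AFPSS26}. For thresholds strictly between $0$ and $1$, strong determinacy fails for reachability in infinitely branching games~\cite{BBKO11} and for B\"uchi objectives in finitely branching ones~\cite[Theorem~3]{KMSW17}.

\head{Strong determinacy for several events.}
Combinations of quantitative objectives can be undetermined in finite games~\cite{CFKSW13}. The work closest to ours is by Graf, Lin and Majumdar~\cite{GLM26}, on almost-sure and positive-probability constraints for reachability and safety in finite games. They prove determinacy for conjunctions of such constraints, for positive Boolean combinations of almost-sure constraints, and for the negations of these two classes. They also give an undetermined Boolean combination. Their results classify syntactic fragments, whereas we classify individual conditions.

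\begin{table*}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Player $\pz$ wins iff & Earlier work & Countable turn-based games\\ \hline
$\Pm(\ev)=1$ & determined \cite{KMSW17}, also in Blackwell games \cite{AFPSS26} & determined\\ \hline
$\Pm(\ev)\ge c$, where $0<c<1$ & not determined \cite{BBKO11,KMSW17} & not determined\\ \hline
$\Ex f=\infty$ & determined in Blackwell games \cite{AFPSS26} & determined\\ \hline
$\Pm(\ev)=1$ and $\Pm(\ev'_k)>0$ for all $k$ & finite games, reachability and safety \cite{GLM26} & {\bf determined}\\ \hline
the least of finitely many priorities in the support is even & & {\bf determined}\\ \hline
$\Ex f<\infty$ and $\Pm(\ev)>0$ & & {\bf not determined}\\ \hline
the law of a countable outcome lies in a Borel set $W$ & & {\bf determined iff $W$ is ranked}\\ \hline
\end{tabular}
\caption{Strong determinacy for Borel events, priorities, outcomes and payoffs $f\ge0$. ``Not determined'' means that there is a counterexample. Bold entries are contributions of this paper.}
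\label{tab:summary}
\end{table*}

\head{Our contribution to determinacy.}
A \emph{ranked} objective consists of finitely many positive-probability tests, in order of priority, followed by one test of the form ``$\Ex f_k=\infty$ for all $k\in\N$''. Each test may favour either player. Theorem~\ref{thm:det} states that ranked objectives, built from arbitrary Borel events and nonnegative Borel payoffs, are strongly determined in all countable turn-based games. The theorem of~\cite{KMSW17} is the case of a single test. The determined classes of~\cite{GLM26} are also special cases, now for Borel events and countable games. The restriction to turn-based games is necessary: two tests can already be undetermined in one round of simultaneous moves.

\head{Our contribution to its limits.}
Suppose that each play has an outcome in a countable set $C$, and that $\pz$ wins iff the distribution of the outcome lies in a Borel set $W$. Theorem~\ref{thm:class} states that $W$ is strongly determined in all countable turn-based games, for all Borel outcome maps, \emph{only if} it is ranked. So no further condition of this kind can be added to Theorem~\ref{thm:det}. For finite $C$ the classification covers arbitrary sets $W$, remains the same for finitely branching games, and reduces to one forbidden pattern of supports (Corollary~\ref{cor:finite}). Table~\ref{tab:summary} gives an overview.

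\section{Preliminaries}

A \emph{game} has a countable set of states, partitioned into states of player $\pz$, states of player $\po$ and random states, together with a transition relation and an initial state. Each state has at least one successor and may have infinitely many. Each random state carries a distribution whose support is its set of successors. We use $X$ and $Y$ for two opposing players, and $\opp X$ for the opponent of $X$.

A \emph{node} is a finite path from the initial state. Nodes form a countable tree, and a node inherits its owner from its last state. For a random node $u$, we write $p(u,u')$ for the probability of its successor $u'$. A \emph{play} is an infinite branch of the tree, and an \emph{event} is a Borel set of plays. Throughout, $0\cdot\infty=0$.

\head{Strategies and Laws.}
A \emph{strategy} assigns to each node of a player a distribution over its successors. It is \emph{deterministic} if all these distributions are Dirac. A node $u$ and a pair of strategies induce a probability measure $\Pm$ on the plays through $u$, called their \emph{law}, with expectation $\Ex$. A strategy \emph{ensures} a property from $u$ if the law has that property for every strategy of the opponent. By default $u$ is the root.

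Countably many strategies $\sigma_i$ of a player can be \emph{mixed} with weights $w_i$ of sum $1$. That is, there is a strategy whose law against any fixed opposing strategy is the $w$-weighted sum of the laws of the $\sigma_i$. This is Kuhn's construction: at a node $u$, average the distributions $\sigma_i(u)$ with weights proportional to $w_i$ times the product of the probabilities that $\sigma_i$ gave to the player's moves so far.

\head{Subgames.}
A \emph{subgame} is a set $U$ of nodes, possibly empty, which contains some successor of each of its player nodes and all successors of each of its random nodes. When we say ``in $U$'', both players are restricted to successors in $U$. A player \emph{can avoid} an event $N$ in $U$ from $u$ if some deterministic strategy of that player ensures $\Pm(N)=0$ in $U$ from $u$.

\head{Objectives.}
An \emph{objective} assigns a winner to each probability measure on plays. A strategy of $X$ is \emph{winning} if it ensures a law won by $X$. The objective is \emph{strongly determined} if one player has a winning strategy.

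Besides elementary probability, convexity and the Baire category theorem, we use two classical results.
\begin{itemize}
\item \emph{Borel determinacy}~\cite{Martin75}. In a perfect-information game without chance, with countably many moves and a Borel winning set, one player has a deterministic strategy that wins every play.
\item \emph{The Montgomery--Novikov theorem}~\cite[Theorem~16.1]{Kechris}. If $Z,Z'$ are Polish spaces and $B\subseteq Z\times Z'$ is Borel, then the set of $z\in Z$ whose section $B_z$ is nonmeagre in $Z'$ is Borel.
\end{itemize}

\section{Determinacy}

\subsection{Ranked Objectives}

\begin{definition}\label{def:ranked}
A \emph{ranked objective} is given by events $\ev_1,\dots,\ev_m$ with $m\ge0$, players $X_1,\dots,X_m,X_*$, and Borel functions $f_0,f_1,\dots$ from plays to $[0,\infty]$. The winner of $\Pm$ is defined as follows.
\begin{enumerate}
\item If $\Pm(\ev_j)>0$ for some $j$, then the winner is $X_j$ for the least such $j$.
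\item Otherwise $X_*$ wins iff $\Ex f_k=\infty$ for all $k\in\N$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:det}
In every countable turn-based stochastic game, every ranked objective is strongly determined. If all the $f_k$ are zero, then the winner has a deterministic winning strategy.
\end{theorem}

\begin{example}
The objective $\Pm(\ev)=1$ for player $\pz$ is ranked, with $m=1$, $\ev_1=\neg\ev$, $X_1=X_*=\po$ and $f_k=0$. Changing to $X_*=\pz$ and $f_k=\infty\cdot\one_{\ev'_k}$ adds the countably many requirements $\Pm(\ev'_k)>0$. For a hitting time $T$, the final test can also express that $T$ has finite mean, or that it has some finite exponential moment (take $f_k=e^{T/(k+1)}$).

Next, let a Borel map give each play a priority in $\{1,\dots,m+1\}$, and let $\pz$ win iff the least priority of positive probability is even. This objective is ranked, and its winner can change $m$ times along an increasing chain of supports. For the determined classes of~\cite{GLM26} the winner changes at most twice.
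\end{example}

As in~\cite{KMSW17}, we prove Theorem~\ref{thm:det} by removing losing regions from the game. Here regions are removed for both players, and this causes a difficulty. A player who pursues one event with positive probability must also keep the opponent's events of higher priority null. Staying in the right region does not achieve this, since those events may depend on the whole play. We therefore need strategies that notice in finite time when the pursuit has failed, and then fall back on a safe strategy. For reachability in finite games, such a fallback is used in~\cite[Lemma~4]{GLM26}.

\subsection{Infinite Expectation under an Almost-Sure Constraint}

\begin{lemma}\label{lem:claim}
Let $U$ be a subgame, $g$ a Borel function from plays to $[0,\infty]$, and $N$ an event on which $g$ vanishes. Suppose that $X$ can avoid $N$ in $U$ from every node of $U$. Then from each $u\in U$ one of the following holds in $U$.
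\begin{enumerate}
\item[(a)] A deterministic strategy of $Y$ ensures $\Ex g<\infty$.
\item[(b)] A strategy of $X$ ensures $\Ex g=\infty$ and $\Pm(N)=0$. It can be chosen deterministic if $g$ takes only the values $0$ and $\infty$.
\end{enumerate}
\end{lemma}

The proof uses the auxiliary game of~\cite{Martin98,MS98}. Treating unbounded payoffs through claims that are bounded along each play, and obtaining positive winning from an infinite payoff, are ideas found in~\cite{AFPSS26}. What we need in addition is the guarantee $\Pm(N)=0$.

\begin{proof}
For a rational $v>0$ we define a game $\Gamma_v$ without chance. It builds a path $u=u_0,u_1,\dots$ in $U$ together with positive rational \emph{claims} $v=v_0,v_1,\dots$. If $u_n$ belongs to a player, that player chooses $u_{n+1}$, and $v_{n+1}=v_n$. If $u_n$ is random, $X$ proposes a finitely supported function $d$ from its successors to the nonnegative rationals, subject to
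\begin{equation}\label{eq:proposal}
\sum_{u'}p(u_n,u')\,d(u')\ \ge\ v_n .
\end{equation}
Then $Y$ chooses $u_{n+1}$ with $d(u_{n+1})>0$, and $v_{n+1}=d(u_{n+1})$. Player $X$ wins iff the resulting play satisfies
\begin{equation}\label{eq:win}
\limsup_n v_n<g .
\end{equation}
A legal move always exists, there are countably many moves, and \eqref{eq:win} is Borel. So $\Gamma_v$ is determined.

\head{Strategy of $Y$:}
Suppose that $Y$ wins some $\Gamma_v$, with a strategy $\tau$. Consider a position consistent with $\tau$ at which $X$ must make a proposal at $u_n$. For a successor $u'$, let $t(u')$ be the infimum of $d(u')$ over the legal proposals $d$ that $\tau$ answers with $u'$, where $\inf\emptyset=\infty$. Then
\begin{equation}\label{eq:super}
\sum_{u'}p(u_n,u')\,t(u')\ \le\ v_n .
\end{equation}
Otherwise there would be a legal $d$ with $d(u')<t(u')$ wherever $d(u')>0$, and the answer of $\tau$ to $d$ would contradict the definition of $t$.

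In the stochastic game, $Y$ follows $\tau$ along a simulated run of $\Gamma_v$. When chance moves from $u_n$ to $u'$, the run is extended by a proposal $d$ that $\tau$ answers with $u'$ and that has $d(u')\le t(u')+2^{-n-1}$. One exists because $t(u')$ is finite by~\eqref{eq:super}. Against any strategy of $X$, \eqref{eq:super} makes $v_n+2^{-n}$ a nonnegative supermartingale, so $v_n$ converges almost surely. Since $\tau$ wins, $g\le\lim v_n$ almost surely. Fatou's lemma gives $\Ex g\le v+1$, and (a) holds.

\head{Strategy of $X$:}
Suppose that $X$ wins every $\Gamma_v$. Fix $v$ and a winning strategy. Let $\sigma_v$ follow it in the stochastic game, treating the moves of chance as choices of $Y$. If chance picks a successor $u'$ with $d(u')=0$, we say that the play is \emph{released}. From then on we put $v_n=0$, and $\sigma_v$ follows a strategy that avoids $N$ from $u'$. Note that $\sigma_v$ is deterministic.

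Fix a strategy of $Y$, and let $\Pm$ be the resulting law. A play consistent with $\sigma_v$ that is never released satisfies~\eqref{eq:win}. So it has $g>0$ and lies outside $N$. After a release, $N$ has conditional probability $0$. Hence $\Pm(N)=0$, and $\limsup v_n\le g$ almost surely.

We show that $\Ex g\ge v$. Let $\Qm$ be the law of the same strategies when chance, after a proposal $d$ at $u_n$, picks $u'$ with probability proportional to $p(u_n,u')d(u')$. Under $\Qm$ there is no release, so \eqref{eq:win} gives $\sup_n v_n<\infty$ almost surely. By~\eqref{eq:proposal}, the probability of each step is multiplied by at most $v_{n+1}/v_n$. So the probabilities of passing through a node $u_n$ satisfy $v\,\Qm(u_n)\le v_n\Pm(u_n)$. Summing over the nodes with $v_n\le K$ gives, for all $n$ and $K$,
\[
v\,\Qm\big(\sup\nolimits_i v_i\le K\big)\le v\,\Qm(v_n\le K)\le \Ex\min(v_n,K).
\]
By the reverse Fatou lemma, the limit superior of the right side is at most $\Ex\limsup v_n\le\Ex g$. Letting $K\to\infty$ gives $v\le\Ex g$.

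Mixing the strategies $\sigma_{2^i}$, $i\ge1$, with weights $2^{-i}$ now gives (b). If $g$ takes only the values $0$ and $\infty$, then $\Ex g\ge1$ implies $\Ex g=\infty$, so $\sigma_1$ suffices.
\end{proof}

\subsection{Combining the Priorities}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Removing $\ev_1\cup\dots\cup\ev_{j-1}$ from each $\ev_j$ does not change the objective, so assume that the events are disjoint. For a player $X$ and $0\le j\le m$ put
\[
H_X^j=\bigcup\{\ev_i\mid i\le j,\ X_i=X\}.
\]
Let $r(\Pm)$ be the least $i$ with $\Pm(\ev_i)>0$, or $m+1$ if there is none.

\head{Subgames:}
We construct subgames $U_0\supseteq\dots\supseteq U_m$, with $U_0$ the set of all nodes, such that the following hold (the last two for $j\ge1$).
\begin{enumerate}
\item[(A$_j$)] Each player $X$ can avoid $H^j_{\opp X}$ in $U_j$ from every node of $U_j$.
\item[(B$_j$)] Every edge from $U_j$ to $U_{j-1}\setminus U_j$ starts at a node of $\opp{X_j}$.
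\item[(C$_j$)] From every node of $U_{j-1}\setminus U_j$, a deterministic strategy of $X_j$ ensures in $U_{j-1}$ that $\Pm(H^j_{X_j})>0$ and $\Pm(H^j_{\opp{X_j}})=0$.
\end{enumerate}
Property (A$_0$) is trivial. Given $U_{j-1}$, write $X=X_j$ and $Y=\opp X$, so that $H_Y^j=H_Y^{j-1}$. Let $U_j$ be the set of nodes of $U_{j-1}$ from which $Y$ can avoid $H_X^j$ in $U_{j-1}$. By (A$_{j-1}$), Lemma~\ref{lem:claim} applies to $U_{j-1}$, $g=\infty\cdot\one_{H_X^j}$ and $N=H_Y^j$. It yields (C$_j$).

Let $\pi$ witness that $u\in U_j$, and let $u'$ be reached from $u$ by a path in $U_{j-1}$ consistent with $\pi$. Against $\pi$, player $X$ can reach $u'$ with positive probability and then continue arbitrarily. So $\pi$ also avoids $H_X^j$ from $u'$, and $u'\in U_j$. It follows that $U_j$ is a subgame, that (B$_j$) holds, and that $\pi$ stays in $U_j$. This proves (A$_j$) for $Y$. By (B$_j$), player $X$ has the same moves at nodes of $U_j$ in both subgames. So (A$_j$) for $X$ follows from (A$_{j-1}$).

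\head{Strategies within a subgame:}
Put $U_{m+1}=\emptyset$. The \emph{level} of a node $u$ is the $j\in\{1,\dots,m+1\}$ with $u\in U_{j-1}\setminus U_j$. We assign to $u$ a player $Z(u)$ and a strategy $\sigma_u$ of that player which ensures, in $U_{j-1}$ from $u$, that
\begin{equation}\label{eq:local}
Z(u)\text{ wins }\Pm,\quad r(\Pm)\le j,\quad \Pm\big(H^{j-1}_{\opp{Z(u)}}\big)=0 .
\end{equation}
For $j\le m$, take $Z(u)=X_j$ and the strategy from (C$_j$).

For $j=m+1$, write $X=X_*$ and $Y=\opp X$. Let $g_k$ be $\infty$ on $H_X^m$, zero on $H_Y^m$, and equal to $f_k$ elsewhere. If $r(\Pm)=m+1$, then $\Ex g_k=\Ex f_k$. By (A$_m$), Lemma~\ref{lem:claim} applies to $U_m$, $g_k$ and $N=H_Y^m$.
\begin{itemize}
\item Suppose that (a) holds at $u$ for some $k$. Every resulting law has $\Pm(H_X^m)=0$. Either it charges $H_Y^m$, or it has $r(\Pm)=m+1$ and $\Ex f_k<\infty$. So \eqref{eq:local} holds with $Z(u)=Y$.
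\item Otherwise, mix the strategies from (b) over all $k$, with positive weights. This ensures $\Pm(H_Y^m)=0$ and $\Ex g_k=\infty$ for all $k$. Either the law charges $H_X^m$, or it has $r(\Pm)=m+1$ and $\Ex f_k=\infty$ for all $k$. So \eqref{eq:local} holds with $Z(u)=X$.
\end{itemize}
If all $f_k$ are zero, the first case applies by (A$_m$), and every $\sigma_u$ is deterministic.

\head{Strategies in the whole game:}
We show by induction on the level $j$ of $u$ that $X=Z(u)$ has a strategy $\hat\sigma_u$ which ensures, in the whole game from $u$, that $X$ wins $\Pm$ and $r(\Pm)\le j$.

Let $\hat\sigma_u$ follow $\sigma_u$ while the play is in $U_{j-1}$. Neither $X$ nor chance leaves this subgame. Suppose that $Y=\opp X$ leaves it, moving to a node $u'$ of level $i<j$. This edge leads from $U_i$ to $U_{i-1}\setminus U_i$, so (B$_i$) gives $Z(u')=X_i=X$. At this point $\hat\sigma_u$ switches to $\hat\sigma_{u'}$.

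Fix a strategy $\pi$ of $Y$. The law decomposes as
\[
\Pm=\Pm^\circ+\sum_{u'}q_{u'}\Pm_{u'} .
\]
Here $\Pm^\circ$ is the restriction of $\Pm$ to the plays that stay in $U_{j-1}$, the sum ranges over the first exits $u'$ with probability $q_{u'}>0$, and $\Pm_{u'}$ is the conditional law. Modify $\pi$ by redirecting the probability of all exits to successors in $U_{j-1}$. The law $\Pm'$ of $\sigma_u$ against the modified strategy satisfies \eqref{eq:local} and $\Pm^\circ\le\Pm'$.

If the sum is empty, then $\Pm=\Pm'$ and we are done. Otherwise $r:=r(\Pm)\le j-1$ by induction, and some summand charges $\ev_r$. If $\Pm^\circ$ does, then $X_r=X$ because $\Pm'(H_Y^{j-1})=0$. If some $\Pm_{u'}$ does, then $r(\Pm_{u'})=r$, and $X_r=X$ because $X$ wins $\Pm_{u'}$. In both cases $X$ wins $\Pm$.

Taking $u$ to be the root proves the theorem, since switching introduces no randomization.
\end{proof}

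\begin{remark}
Theorem~\ref{thm:det} fails for simultaneous moves. Let $\pz$ choose a row and $\po$ a column of
\[
\begin{pmatrix}2&3\\1&2\end{pmatrix},
\]
and let $\pz$ win iff entry $1$ has probability zero and entry $2$ has positive probability. If $\pz$ gives the second row positive probability, the first column beats this strategy; otherwise the second column does. If $\po$ gives the first column positive probability, the first row beats this strategy; otherwise the second row does.
\end{remark}

\section{Limits of Determinacy}

Let $C$ be a nonempty countable set of \emph{outcomes}, and let $\dist(C)$ be the set of distributions on $C$ with the $\ell_1$ metric. A \emph{condition} is a set $W\subseteq\dist(C)$. Given a game and a Borel map from plays to $C$, it defines an objective: $\pz$ wins iff the distribution of the outcome lies in $W$. We call $W$ \emph{universally determined} if this objective is strongly determined for every game and every such map. We call $W$ \emph{ranked} if it has the form of Definition~\ref{def:ranked}, with sets $\ev_j\subseteq C$ and functions $f_k:C\to[0,\infty]$.

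\begin{theorem}\label{thm:class}
Let $C$ be countable and $W\subseteq\dist(C)$. Suppose that $W$ is Borel or that $C$ is finite. Then $W$ is universally determined if and only if it is ranked.
\end{theorem}

Sufficiency follows from Theorem~\ref{thm:det}. For necessity, we first extract the list $\ev_1,\dots,\ev_m$ from three closure properties of $W$. We then obtain the functions $f_k$ from winning strategies in two further games.

Let $M$ be the Polish space of finite measures on $C$ with the $\ell_1$ metric, and let $\delta_c$ be the Dirac measure at $c$. Put $\mu(f)=\sum_c\mu(c)f(c)$. Write $\mu\preceq\nu$ if $\mu\le K\nu$ for some constant $K$, and $\mu\approx\nu$ if $\mu\preceq\nu\preceq\mu$. For nonzero $\mu\in M$, let $\chi(\mu)$ be the winner of its normalization. Call $\nu$ \emph{contested} if $\chi(\xi)\ne\chi(\nu)$ for some nonzero $\xi\preceq\nu$. Call $W$ \emph{downward closed for $Y$} if $Y$ wins no contested measure.

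In this section, ``law'' means the distribution of the outcome. A game \emph{ends with} $\mu$ by moving to a random state that draws an absorbing state, labelled by its outcome, from the normalization of $\mu$.

\subsection{The List of Events}

\begin{lemma}\label{lem:closure}
A universally determined condition has the following properties, for each player $X$.
\begin{enumerate}
\item[(P1)] If $\mu\approx\nu$, then $\chi(\mu)=\chi(\nu)$.
\item[(P2)] If $\nu$ is contested and $\chi(\nu)=\chi(\zeta)=X$, then $\chi(\nu+\zeta)=X$.
\item[(P3)] Let $\nu$ be contested with $\chi(\nu)=X$, and let $\zeta_0,\zeta_1,\dots$ be distributions with $\chi(\nu+\zeta_n)=X$ for all $n$. Then $\chi(\nu+\sum_nw_n\zeta_n)=X$ for every $w\in\dist(\N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We turn each violation into a game in which neither player has a winning strategy.

\head{(P1):}
We adapt the counterexamples for thresholds in~\cite{BBKO11,KMSW17}. Normalize $\mu$ and $\nu$. Since $\mu\approx\nu$, the combination $\mu_t=(1-t)\mu+t\nu$ is a distribution for all $t$ in an open interval $J\supseteq[0,1]$. If $\chi(\mu)\ne\chi(\nu)$, then $t\mapsto\chi(\mu_t)$ is not locally constant at some $t_0\in J$. Choose $\epsilon>0$ with $(t_0-\epsilon,t_0+\epsilon)\subseteq J$.

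A fair coin selects a player, who names a rational $a\in(-\epsilon,\epsilon)$, and the game ends with $\mu_{t_0+a}$. The possible means of a strategy are exactly the numbers in $(-\epsilon,\epsilon)$. Strategies with means $x$ and $y$ yield $\mu_{t_0+(x+y)/2}$. If either mean is fixed, the index still ranges over a neighbourhood of $t_0$. So every strategy can be beaten.

By (P1), we may normalize the given measures in the remaining two cases. In both, let $\xi\preceq\nu$ be a distribution won by $Y=\opp X$.

\head{(P2):}
Suppose that $\chi(\nu+\zeta)=Y$. Player $Y$ either ends the game with $\nu$ or hands over to $X$, who ends it with $\xi$ or with $\zeta$. The law is
\[
a\nu+(1-a)\big((1-b)\xi+b\zeta\big),
\]
where $Y$ chooses $a\in[0,1]$ and $X$ chooses $b\in[0,1]$. Player $X$ beats $a=0$ by $b=1$, which gives $\zeta$, and beats $a>0$ by $b=0$, which gives a law $\approx\nu$. Player $Y$ beats $b=0$ by $a=0$, which gives $\xi$, and beats $b>0$ by $a=1/2$, which gives a law $\approx\nu+\zeta$.

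\head{(P3):}
Put $\zeta=\sum_nw_n\zeta_n$ and suppose that $\chi(\nu+\zeta)=Y$. Chance first draws $c$ from $\nu$. In each round $n=0,1,\dots$, player $X$ may \emph{quit}, ending the game with $\xi$. If $X$ does not, $Y$ may \emph{stop}, ending it with $(\nu+\zeta_n)/2$. If the game never ends, the outcome is $c$.

Fix a strategy of $Y$. If it never stops, $X$ beats it by never quitting, which gives $\nu$. Otherwise, choose a draw $c$ after which it may stop, and let $n$ be the first round in which it then does so with positive probability. Let $X$ quit in round $n+1$ after $c$, and immediately after all other draws. The law combines $\xi$ with a positive multiple of $\nu+\zeta_n$. So it is $\approx\nu+\zeta_n$, and $X$ wins it.

Now fix a strategy of $X$. Let $q_{c,n}$ be the probability that, after the draw $c$ and with $Y$ never stopping, it does not quit in rounds $0,\dots,n$. Put $q_c=\inf_nq_{c,n}$. If every $q_c$ is zero, $Y$ beats it by never stopping, which gives $\xi$. Otherwise fix $c$ with $q_c>0$. After $c$, let $Y$ draw $n$ from $w$ and stop in round $n$; after other draws, let $Y$ never stop. The law is
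\[
\alpha+\frac{\nu(c)}2\sum_nw_nq_{c,n}(\nu+\zeta_n)
\]
for some $0\le\alpha\le\xi+\nu$. Since $q_c\le q_{c,n}\le1$, it is $\approx\nu+\zeta$, and $Y$ wins it.
\end{proof}

\begin{example}
Let $C=\N$, and let $\pz$ win iff the outcome has finite mean and equals $0$ with positive probability. Then $\nu=\delta_0+\delta_1$ is contested, and $\pz$ wins $\nu$ and every $\nu+\delta_n$. But $\pz$ loses $\nu+\sum_nw_n\delta_n$ if $w$ has infinite mean. So (P3) fails, and this conjunction of two ranked conditions is not universally determined.
\end{example}

The next lemma splits off one event of the list. It resembles a step in Zielonka's decomposition of Muller conditions~\cite{Zielonka98}, with supports in place of sets of recurring colours.

\begin{lemma}\label{lem:peel}
Suppose that $W$ satisfies (P1)--(P3) and is downward closed for neither player. Then there are a player $X$ and a nonempty set $C'\subsetneq C$ such that $X$ wins every distribution that charges $C\setminus C'$, and $\opp X$ wins some distribution with support exactly $C'$.
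\end{lemma}

\begin{proof}
Each player $X$ wins some contested measure $\nu_X$. Let $C_X$ be the union of the supports of the distributions won by $X$. Choose distributions $\zeta_0,\zeta_1,\dots$ won by $X$ whose supports cover $C_X$. By (P2) and (P3), $X$ wins
\[
\nu_X^*=\nu_X+\sum_n2^{-n-1}\zeta_n .
\]
This measure is contested and has support $C_X$. For $c\in C_X$ we have $\nu_X^*+\delta_c\approx\nu_X^*$. So by (P1) and (P3), $X$ wins $\nu_X^*+\zeta$ for every $\zeta\in M$ supported in $C_X$.

It follows that $C_\pz\ne C_\po$, since otherwise both players would win $\nu_\pz^*+\nu_\po^*$. Some player $X$ wins a distribution of full support, and then $C_X=C$. Take $C'=C_{\opp X}$.
\end{proof}

\subsection{The Final Test}

\begin{lemma}\label{lem:core}
Let $W$ be downward closed for $Y$. Suppose that $C$ is finite, or that $W$ is Borel and universally determined. Then there are functions $f_k:C\to[0,\infty]$, $k\in\N$, such that $Y$ wins a distribution $\mu$ iff $\mu(f_k)<\infty$ for some $k$.
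\end{lemma}

If $Y$ wins nothing, take $f_k=\infty$. Otherwise, if $C$ is finite, take the functions $\infty\cdot\one_{C\setminus D}$, where $D$ ranges over the supports of the distributions won by $Y$. The rest of this subsection treats the remaining case. We write $C=\{c_0,c_1,\dots\}$ and $X=\opp Y$.

For each $e\in C$ with $\chi(\delta_e)=Y$, put
\[
I_e=\{\mu\in M\mid\chi(\mu+\delta_e)=Y\}.
\]
By downward closure, $Y$ wins a distribution iff it lies in one of these countably many sets; for ``only if'', take $e$ in its support. So we may fix one set $I=I_e$. It is Borel, contains $0$, and is closed downwards under $\preceq$.

Let $\Phi=\{1,2,\dots,\infty\}^C$, a Polish space with the product of the discrete topologies. Put
\begin{align*}
L_f&=\{\mu\in M\mid\mu(f)<\infty\},\\
\Phi_I&=\{f\in\Phi\mid L_f\subseteq I\}.
\end{align*}
It suffices to show that $I$ is a countable union of sets $L_f$. If $I=M$, take $f=1$. So assume $I\ne M$. Then no function in $\Phi_I$ is bounded by a finite constant.

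We will use games with an additional \emph{blank} outcome, and regard their laws as measures of mass at most $1$ on $C$. In every such game,
\begin{equation}\label{eq:dich}
Y\text{ can ensure }\mu\in I\quad\text{or}\quad X\text{ can ensure }\mu\notin I,
\end{equation}
where $\mu$ is the law. To see this, replace blank by $e$, and begin with a fair coin that ends the game with $\delta_e$ on heads. The new law is $\approx\mu+\delta_e$, and the new game is strongly determined.

\begin{lemma}\label{lem:bound}
Let $A\subseteq I$ be a nonempty set of measures of mass at most $1$, closed under countable convex combinations. Then some $f\in\Phi_I$ satisfies $\mu(f)\le3$ for all $\mu\in A$. In particular, $I=\bigcup_{f\in\Phi_I}L_f$.
\end{lemma}

\begin{proof}
Let $D$ be the union of the supports of the members of $A$. If $D=\emptyset$, take $f=\infty$. Otherwise choose nonempty finite sets $D_0\subseteq D_1\subseteq\cdots$ with union $D$. We extend functions on $D_n$ by zero. Consider the following game.
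\begin{enumerate}
\item $X$ chooses $n\in\N$.
\item $Y$ chooses $\varphi:D_n\to\{1,2,\dots\}$ with $\mu(\varphi)\le2$ for all $\mu\in A$. The constant $1$ is one such function.
\item $X$ chooses $c\in D_n$. The outcome is $c$ with probability $1/\varphi(c)$, and blank otherwise.
\end{enumerate}

\head{Player $X$ cannot win:}
Fix a strategy of $X$. Let $w_n$ be the probability that it chooses $n$, and let $\lambda_{n,\varphi}$ be the law that it produces after $n$ and $\varphi$. Then $\lambda_{n,\varphi}(\varphi)=1$. We claim that, for each $n$, the convex hull of the $\lambda_{n,\varphi}$ meets the convex set
\[
K_n=\{x\in\R^{D_n}\mid x\le2\mu\text{ on }D_n\text{ for some }\mu\in A\}.
\]
If not, separation in finite dimension gives a nonzero $y\in\R^{D_n}$ with $\langle x,y\rangle\le\lambda_{n,\varphi}(y)$ for all $x\in K_n$ and all legal $\varphi$. Since $K_n$ is closed downwards, $y\ge0$. Since $D_n\subseteq D$, we can scale $y$ so that $\sup_{\mu\in A}\mu(y)=1$. Then $\lambda_{n,\varphi}(y)\ge2$ for all legal $\varphi$. But $\varphi=\lfloor y\rfloor+1$ on $D_n$ is legal and satisfies $\lambda_{n,\varphi}(y)\le\lambda_{n,\varphi}(\varphi)=1$. This proves the claim.

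So after each $n$, player $Y$ can randomize to make the conditional law at most $2\mu_n$ for some $\mu_n\in A$. The overall law is then at most $2\sum_nw_n\mu_n$, and it lies in $I$.

\head{Strategy of $Y$:}
By~\eqref{eq:dich}, some strategy $\pi$ of $Y$ ensures a law in $I$. Let $\bar\varphi_n$ be the mean of the function that $\pi$ chooses after $n$. Define
\[
f(c)=\big\lfloor\liminf\nolimits_n\bar\varphi_n(c)\big\rfloor+1\qquad(c\in D),
\]
where $\lfloor\infty\rfloor=\infty$, and put $f=\infty$ outside $D$. For $\mu\in A$ we have $\mu(\bar\varphi_n)\le2$, so Fatou's lemma gives $\mu(f)\le3$.

If $f(c)<\infty$, there is an $n$ with $c\in D_n$ and $\bar\varphi_n(c)\le f(c)$. By Jensen's inequality, choosing $n$ and then $c$ against $\pi$ gives a law of at least $\delta_c/f(c)$. Given a nonzero $\nu\in L_f$, let $X$ mix these strategies with weights $\nu(c)f(c)/\nu(f)$. The law is at least $\nu/\nu(f)$ and lies in $I$. Hence $\nu\in I$, which shows $f\in\Phi_I$.

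For the last assertion, given $\mu\in I$, let $A$ consist of one small positive multiple of $\mu$.
\end{proof}

It remains to replace $\Phi_I$ by a countable subfamily. We order $\Phi$ pointwise.

\begin{lemma}\label{lem:measure}
For each Borel set $B$ with $\Phi_I\subseteq B\subseteq\Phi$, there is a Borel probability measure $\theta$ on $B$ such that
\[
\theta\{\varphi\in B\mid\varphi\le f\}>0\qquad\text{for all }f\in\Phi_I .
\]
\end{lemma}

\begin{proof}
In the following game, $X$ first names an outcome $b\in C$ and then reveals a function $\varphi\in\Phi$, one value at a time. In round $n$, player $X$ names $\varphi(c_n)$. Then $Y$ either passes, or stops the game by naming a positive integer $k<\varphi(c_n)$. After a stop, the outcome is $c_n$ with probability $1/k$, and blank otherwise. If $Y$ passes forever, the outcome is $b$ if $\varphi\in B$, and blank otherwise. This outcome map is Borel.

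\head{Player $Y$ cannot win:}
Suppose that a strategy $\pi$ of $Y$ ensures a law in $I$. Since $X$ can mix, Lemma~\ref{lem:bound} applies to the set of all laws against $\pi$. So some $f\in\Phi_I$ satisfies $\mu(f)\le3$ for all these laws $\mu$. Let $X$ name an outcome $b$ with $f(b)\ge4$ and reveal $\varphi=\lceil f/4\rceil$. We have $L_\varphi=L_f$, so $\varphi\in B$. If $Y$ stops in round $n$ with $k$, then $k<f(c_n)/4$, and the conditional expectation of $f$ is $f(c_n)/k>4$. If $Y$ passes forever, it is $f(b)\ge4$. Hence $\mu(f)\ge4$, a contradiction.

\head{Strategy of $X$:}
By~\eqref{eq:dich}, some strategy $\sigma$ of $X$ ensures a law outside $I$. Let $\theta_0$ be the distribution of $\varphi$ under $\sigma$ when $Y$ always passes. Suppose that $\theta_0\{\varphi\in B\mid\varphi\le f\}=0$ for some $f\in\Phi_I$. Let $Y$ stop in the first round $n$ with $\varphi(c_n)>f(c_n)$, naming $k=f(c_n)$. After a stop, the conditional expectation of $f$ is $1$. Almost all plays without a stop have $\varphi\notin B$ and are blank. So the law $\mu$ satisfies $\mu(f)\le1$ and lies in $I$, a contradiction.

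Since $\Phi_I$ contains the constant $\infty$, it follows in particular that $\theta_0(B)>0$. Let $\theta$ be $\theta_0$ conditioned on $B$.
\end{proof}

We want to take $B=\Phi_I$, but the definition of $\Phi_I$ only shows that it is coanalytic. A first application of Lemma~\ref{lem:measure} removes this obstacle.

\begin{lemma}\label{lem:borel}
The set $\Phi_I$ is Borel.
\end{lemma}

\begin{proof}
For $f\in\Phi$ and $\omega\in M$, let $\omega/f\in M$ be the pointwise quotient, with $x/\infty=0$. The map $(f,\omega)\mapsto\omega/f$ is continuous, and $L_f=\{\omega/f\mid\omega\in M\}$. Put
\[
T_f=\{\omega\in M\mid\omega/f\in I\}.
\]
If $f\in\Phi_I$, then $T_f=M$, which is nonmeagre. By the Montgomery--Novikov theorem, it suffices to show that $T_f$ is meagre if $f\notin\Phi_I$.

In that case, choose $\omega_0\in M$ with $\nu:=\omega_0/f\notin I$. The Borel set $B=\{\varphi\in\Phi\mid\nu(\varphi)=\infty\}$ contains $\Phi_I$. Take $\theta$ from Lemma~\ref{lem:measure}. By Lemma~\ref{lem:bound}, each $\mu\in I$ has $\mu(h)<\infty$ for some $h\in\Phi_I$, and hence $\theta\{\varphi\mid\mu(\varphi)<\infty\}>0$. So $T_f$ is covered by the sets
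\[
F_k=\big\{\omega\in M\ \big|\ \theta\{\varphi\mid(\omega/f)(\varphi)\le k\}\ge1/k\big\},\quad k\ge1 .
\]

Each $F_k$ is closed. Indeed, let $\omega_i\to\omega$ with $\omega_i\in F_k$. The set of $\varphi$ with $(\omega_i/f)(\varphi)\le k$ for infinitely many $i$ has measure at least $1/k$. By Fatou's lemma, all these $\varphi$ satisfy $(\omega/f)(\varphi)\le k$.

Each $F_k$ has empty interior. Indeed, for $\omega\in M$ and $\epsilon>0$ we have $(\omega+\epsilon\omega_0)/f\ge\epsilon\nu$, so this measure gives every $\varphi\in B$ an infinite integral. Thus $\omega+\epsilon\omega_0\notin F_k$. We conclude that $T_f$ is meagre.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
By Lemma~\ref{lem:borel}, we can apply Lemma~\ref{lem:measure} with $B=\Phi_I$. Draw $f_0,f_1,\dots$ independently from the resulting measure $\theta$. For each fixed $\varphi\in\Phi_I$, almost surely $f_k\le\varphi$ for some $k$. By Fubini's theorem, there is a single sequence $(f_k)$ in $\Phi_I$ for which this holds for $\theta$-almost all $\varphi$.

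Now let $f\in\Phi_I$ be arbitrary. The set of $\varphi\le f$ has positive measure, so $f_k\le\varphi\le f$ for some $\varphi$ and $k$. Then $L_f\subseteq L_{f_k}$. By Lemma~\ref{lem:bound}, $I=\bigcup_kL_{f_k}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $W$ be universally determined. Its restriction to any nonempty subset of $C$ is again universally determined, and it is Borel if $W$ is. Starting with $C_0=C$, apply Lemmas~\ref{lem:closure} and~\ref{lem:peel} for as long as the current restriction is downward closed for neither player. We obtain nonempty sets $C_0\supsetneq C_1\supsetneq\cdots$ and players $X_1,X_2,\dots$ such that $X_j$ wins every distribution on $C_{j-1}$ that charges $\ev_j:=C_{j-1}\setminus C_j$. The players $X_j$ alternate, because $\opp{X_j}$ wins a distribution with support $C_j$.

Suppose that this goes on forever, and pick $e_j\in\ev_j$ for all $j$. We use a version of the classical game of naming the larger integer. A fair coin selects a player, who must name an index $j$ for which $X_j$ is the opponent. The outcome is $e_j$. Given a strategy of either player, let $j$ be the least index that it names with positive probability. The opponent, who is $X_j$, beats it by naming a larger index. This contradicts universal determinacy.

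So the process ends at some $C_m$, where the condition is downward closed for a player $Y$. Put $X_*=\opp Y$, take the functions $f_k$ on $C_m$ from Lemma~\ref{lem:core}, and extend them by zero. Together with the $\ev_j$ and $X_j$, they show that $W$ is ranked.
\end{proof}

\subsection{Finitely Many Outcomes}

\begin{corollary}\label{cor:finite}
For finite $C$ and any $W\subseteq\dist(C)$, the following are equivalent.
\begin{enumerate}
\item[(1)] $W$ is universally determined.
\item[(2)] $W$ is strongly determined in all finitely branching games, for all Borel outcome maps.
\item[(3)] The winner depends only on the support, and there are no nonempty sets $A\subseteq B$ and $B'$ such that one player wins the supports $B$ and $B'$ while the other wins $A$ and $B\cup B'$.
\item[(4)] $W$ is ranked.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:det} gives (4)$\Rightarrow$(1), and (1)$\Rightarrow$(2) is trivial. For finite $C$, the relation $\preceq$ is inclusion of supports, so (3) states exactly (P1) and (P2).

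Assume (3). Then (P3) holds, since $\nu+\sum_nw_n\zeta_n$ has the same support as a finite sum of measures $\nu+\zeta_n$, to which (P2) applies repeatedly. These properties pass to restrictions. Iterating Lemma~\ref{lem:peel} therefore leads, after finitely many steps, to the finite case of Lemma~\ref{lem:core}. This gives (4).

Assume (2). The game for (P2) in Lemma~\ref{lem:closure} is finite, so only (P1) needs a new proof. We use ladders as in~\cite[Figure~2]{KMSW17}. Two distributions with equal support are joined by finitely many segments, each of which keeps the support and moves mass between two outcomes. So if (P1) fails, there are a distribution $\mu$ and outcomes $c\ne c'$ in its support such that $\chi(\mu+t(\delta_c-\delta_{c'}))$ is not constant near $t=0$.

Put $\epsilon=\min(\mu(c),\mu(c'))$. With probability $1-\epsilon$, end the game with $\mu-\epsilon(\delta_c+\delta_{c'})/2$. Otherwise, two fair coins select a player and an outcome $e\in\{c,c'\}$. The player may leave in any round $n\ge0$, which gives $e$ with probability $2^{-n}$ and the other of the two outcomes otherwise. Never leaving gives $e$. For each $e$, the attainable probabilities of $e$ form the interval $(0,1]$. Averaging over $e$, the attainable probabilities of $c$ form the interval $(0,1)$. If the players choose $x,y\in(0,1)$, the law is $\mu+t(\delta_c-\delta_{c'})$ with $t=\epsilon(x+y-1)/2$. With either choice fixed, $t$ ranges over a neighbourhood of $0$. This contradicts (2).
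\end{proof}

\begin{remark}
A Boolean formula over the constraints $\Pm(\ev_i)=1$ and $\Pm(\ev_i)>0$, for $i\le n$, is a condition on $C=\{0,1\}^n$ whose winner depends only on the support. If it passes test (3), it is strongly determined for all Borel events in all countable games. If it fails the test, the game for (P2) is a counterexample. That game is finite, each player makes at most one binary choice, and each $\ev_i$ is the event of reaching a set of absorbing states.
\end{remark}

\section{Conclusions and Open Problems}

In countable turn-based games, strong determinacy extends from almost-sure objectives to all ranked objectives. Among Borel conditions on a countable set of outcomes, these are the only ones determined in all such games.

Three questions remain. First, Theorem~\ref{thm:det} does not need a countable set of outcomes, but our proof of the converse does. Is every universally determined Borel set of probability measures on $\{0,1\}^\omega$ ranked? Second, the assumption that $W$ is Borel enters only through Lemma~\ref{lem:borel}, and we do not know whether Theorem~\ref{thm:class} needs it. Third, for infinite $C$ the converse uses infinitely branching games. We do not know whether more conditions are determined when only finitely branching games are allowed.

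\end{document}
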